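# Q-learning agents in a crowded Cournot market

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what Q-learning firms do when they are so numerous that the monopoly output amounts to at most one indivisible unit per firm. We consider memoryless firms with logit choice and learning rate one in a linear Cournot market with integer quantities. The competitive output $M$ and the ratio of marginal cost to the slope of inverse demand are assumed to be positive integers. We study long-run behavior as experimentation vanishes. With at least $M/2$ and fewer than $M$ firms, every firm produces one unit. Hence $M/2$ firms collude fully, whereas $M-1$ firms play a Nash equilibrium. With more firms, output fluctuates. If the number of firms is then sent to infinity, the number of active firms becomes uniformly distributed on $\{0,\dots,M\}$. Average output is within one unit of the monopoly output and, for large $M$, joint profit is close to two thirds of the monopoly profit.

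*JEL classification:* C73; D43; D83

*Keywords:* Collusion; Cournot oligopoly; Market entry; Q-learning; Stochastic stability

## 1. Introduction

In this paper, we study Q-learning firms in a Cournot market that is small relative to the number of firms. The model is the one simulated by Waltman and Kaymak (2008). A firm keeps a Q-value for each integer production level, chooses a level by a logit rule, and updates the value of that level using its realized profit. With two to six firms, Waltman and Kaymak found partial collusion. They explained it by simultaneous experiments with a lower quantity, and they suggested that collusion may be possible for any number of firms.

That explanation requires a lower quantity from which all firms benefit. In the simulated market, however, the monopoly output is 18 units and the competitive output is 36 units. With more than 18 firms, the monopoly output cannot be shared among all of them. With 36 or more, no outcome gives every firm a positive profit. What do Q-learning firms do in such a crowded market?

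We answer this question for memoryless firms with learning rate one, which is one of the four rates used in the simulations. The results concern the long run as experimentation vanishes, and they require an integrality condition that the simulated market satisfies. In that market, 18 firms earn the full monopoly profit of 324. Joint profit then falls until it reaches the Nash level of 35 at 35 firms. Further firms bring collusion back.[^1] Joint profit is 128.8 with 36 firms and 161.0 with 37 firms, it exceeds 77 for every larger number, and it converges to 213.5 as the number of firms tends to infinity.

Our approach is analytical. We keep all production levels, including those above the Nash level, and we do not replace the learning process by a deterministic approximation. The main tool is an identity that bounds the frequency of an outcome in terms of the profit of the worst-off firm.

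Section 2 reviews earlier work, and Sections 3 and 4 describe the firms and the market. Section 5 states the results and Section 6 concludes. The appendices contain the proofs.

[^1]: Following Waltman and Kaymak (2008), we speak of collusion whenever joint profit exceeds the Nash level. Our benchmark is the highest joint profit in a pure Nash equilibrium.

## 2. Related research

Collusion among Q-learning firms has been documented in many simulation studies (e.g., Waltman and Kaymak, 2008; Calvano et al., 2020). The exact long-run results for logit choice of which we are aware concern two players with two actions. Waltman and Kaymak (2007) treat the prisoner's dilemma with learning rate one. Waltman and Kaymak (2008) give sufficient conditions for collusion in a duopoly with two production levels, and Dolgopolov (2024) characterizes the outcome of the prisoner's dilemma for general learning rates.

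Xu and Zhao (2026) allow many actions in two-player Bertrand-style games. They show that the Nash equilibrium is selected when all experiments have probabilities of the same order, and they explicitly exclude logit choice. Banchio and Mantegazza (2022) study a continuous-time approximation for small learning rates.

If firms can produce only zero or one unit, our market is a market entry game. For such games, Duffy and Hopkins (2005) show that standard learning models predict a pure equilibrium, with some players permanently in the market and the others permanently out. We obtain recurrent collective exit instead. The closest observation that we know is due to Carissimo et al. (2025). In simulations of $\varepsilon$-greedy Q-learners in a Braess network, they find sudden jumps towards the social optimum followed by a gradual return towards equilibrium.

Some ideas in our analysis are borrowed. The avoidance of an action after a bad experience is the hot stove effect of Denrell and March (2001). Property 1(i) below adapts to games the kind of stationarity calculation that Denrell (2007) makes for a single logit learner. Comparing the profits of firms that face the same price is central to Vega-Redondo (1997). The limit that we take is the usual one in the theory of stochastic stability (e.g., Young, 1993).

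## 3. Q-learning

There are $n$ firms. In each period, firm $i$ chooses a production level $q_i\in\{0,1,\dots,K\}$, where $K\ge1$. Given the current Q-values, firms choose independently according to

$$\Pr(q_i=b)=\frac{\exp(Q_i(b)/\beta)}{\sum_{b'=0}^{K}\exp(Q_i(b')/\beta)},\tag{1}$$

where $\beta>0$ is the experimentation tendency. After earning $\pi_i$, the firm replaces $Q_i(q_i)$ by $(1-\alpha)Q_i(q_i)+\alpha\pi_i$ and leaves its other Q-values unchanged. We assume throughout that the learning rate $\alpha$ equals one. The Q-value of a level is then the profit obtained when that level was last used. Initial Q-values are arbitrary.

For fixed $\beta$, the proportion of periods in which an outcome occurs converges almost surely to a constant, and this constant has a limit as $\beta\to0$ (see Appendix A). All statements about the *long run* refer to this limit. When we let $n\to\infty$, we do so last.

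## 4. Cournot oligopoly model

Let $X=\sum_i q_i$ denote joint output. The price is $\max(u-vX,0)$ and marginal cost is $w$, where $v>0$ and $0<w<u$. We assume that

$$M=(u-w)/v\quad\text{and}\quad W=w/v\quad\text{are integers, with }M\ge2.\tag{2}$$

The profit of firm $i$ is then

$$\pi_i=v\,q_i\,m(X),\qquad m(X)=\max(M-X,-W).\tag{3}$$

The competitive output is $M$, the monopoly output is $M/2$, and the monopoly profit is $vM^2/4$. The *simulated market* of Waltman and Kaymak (2008) has $v=1$, $M=36$, $W=4$, and $K=40$.

Let $n\ge M/2$. A pure Nash equilibrium has $X\le M$, since a firm can avoid a loss by producing nothing. If $X<M$, the smallest producer has $q_i\le1$, and it gains from an extra unit unless $M-X\le q_i+1$. Hence every pure equilibrium has $X\ge M-2$, and $X\ge M-1$ if $n\ge M-1$.

## 5. Analytical results

The first theorem covers the case in which it is still possible for all firms to make a profit.

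**Theorem 1.** *Consider the market of Section 4, satisfying (2), with memoryless Q-learning firms and $\alpha=1$. Let $M/2\le n<M$. Then the long-run proportion of time in which every firm produces exactly one unit equals one.*

For the second theorem, call a firm *active* if it has a nonnegative Q-value for some positive production level, and *idle* otherwise.

We also need an auxiliary distribution. Let $T_1,\dots,T_M$ be independent with $\Pr(T_i=t)=2^{-t}$ for $t\ge1$, and let $\tau=E[\max_iT_i]$. Consider the sequence $X_t=\#\{i:T_i\le t\}$, $t=1,\dots,\max_iT_i$. Let $G$ be the time-average distribution obtained by repeating this sequence independently forever. We have $\sum_{t\ge1}E[M-X_t]=M$ and $\sum_{t\ge1}E[X_t(M-X_t)]=M(M-1)\sum_{t\ge1}2^{-t}(1-2^{-t})$, so that

$$E_G[X]=M-\frac M\tau,\qquad E_G[X(M-X)]=\frac{2M(M-1)}{3\tau}.\tag{4}$$

**Theorem 2.** *Consider the market of Section 4, satisfying (2), with memoryless Q-learning firms and $\alpha=1$. Let $n\ge M$, and let $\lambda_k$ denote the long-run proportion of time in which exactly $k$ firms are active.*

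*(i) In the long run, at most $M$ firms are active, only active firms produce, and no firm produces more than one unit. With $k<M$ active firms, joint output equals $k$. With $M$ active firms, it has distribution $G$.*

*(ii) $\lambda_0\le\lambda_1\le\dots\le\lambda_M$. If $n=M$, then $\lambda_M=1$. If $n=M+1$, or if $n>M$ and $W=1$, then $\lambda_k$ is proportional to $1/(n-k)$ for $k=0,\dots,M$.*

*(iii) As $n\to\infty$, $\lambda_k\to1/(M+1)$ for $k=0,\dots,M$.*

By (4), long-run average output and joint profit converge, as $n\to\infty$, to

$$\frac M2-\frac{M}{(M+1)\tau}\qquad\text{and}\qquad\frac{vM(M-1)}{6}\left(1+\frac{4}{(M+1)\tau}\right).\tag{5}$$

The first expression is within one unit of the monopoly output. The ratio of the second to the monopoly profit tends to $2/3$ as $M\to\infty$. Neither depends on $K$ or $W$. Table 1 evaluates the theorems for the simulated market, in which $\tau\approx6.523$.

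**Table 1.** Long-run outcomes in the simulated market for $\alpha=1$

| Number of firms | 18 | 24 | 30 | 35 | 36 | 37 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Joint output | 18 | 24 | 30 | 35 | 30.5 | 26.9 | 17.9 |
| Joint profit | 324 | 288 | 180 | 35 | 128.8 | 161.0 | 213.5 |
| Highest pure Nash profit | 68 | 68 | 68 | 35 | 35 | 35 | 35 |

Part (ii) also gives a bound for every $n\ge36$. A nondecreasing distribution on $\{0,\dots,36\}$ is a mixture of uniform distributions on sets $\{36-d,\dots,36\}$. Each of these yields a joint profit of $\big(840/\tau+\sum_{i=1}^{d}i(36-i)\big)/(d+1)$. This is smallest at $d=2$, where it exceeds 77. So any number of firms from 36 onwards earns more than twice the Nash profit.

The theorems are proven in Appendices B and C. Informally, Theorem 1 can be understood as follows. Starting from one unit each, firms expand one at a time until the price equals marginal cost. All firms that have expanded then earn zero in the same period, and all of them return to one unit. A firm experiments less the more it earns, so the duration of a phase of this cycle is exponential in the profit of the worst-off firm. The first phase therefore takes up almost all of the time. The proof has to show that outdated Q-values of other production levels cannot make this phase rare.

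With more than $M$ firms, the worst-off firms are outsiders. They earn zero whatever the price, so high prices no longer slow down experimentation. Outsiders enter one at a time and stay while production is profitable. When output reaches $M+1$, the latest entrant and all incumbents make the same loss, and all of them leave. If $R$ firms take part in this cycle, the phase with $k$ active firms has a duration proportional to $1/(R-k)$. For large $R$, all phases are about equally long. The proof has to show that large producers disappear. It also has to show that $R$ grows with $n$, even though rare, larger gluts keep firms out for very many cycles.

In neither cycle is the rise in price caused by simultaneous experimentation. Firms cut output together because they are disappointed by the same price.

## 6. Conclusions

We have analyzed memoryless Q-learning firms with learning rate one in linear Cournot markets that satisfy (2) and have at least $M/2$ firms. Long-run collusion need not be monotone in the number of firms. In the simulated market, it is complete with 18 firms, absent with 35 firms, and present again for every larger number. An unlimited number of potential entrants removes only about one third of the monopoly profit.

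The assumption $\alpha=1$ matters to our argument, because it makes incumbents and entrants equally pessimistic after a loss. For $\alpha<1$, incumbents retain part of their good experience, and the outcome may well be more competitive. We have no result for that case or for $n<M/2$. We also give no rates of convergence in $\beta$ or $n$, so the theorems do not predict the outcome of a simulation of given length.

## Appendix A. Preliminaries

Profits and Q-values are measured in units of $v$, and $\varepsilon=\exp(-v/\beta)$. Firm $i$ then plays $b$ with probability $\varepsilon^{-Q_i(b)}/Z_i$, where $Z_i=\sum_{b'}\varepsilon^{-Q_i(b')}$. A *state* is a table of all Q-values.

Q-values are bounded, so every firm almost surely tries every level. From then on, the state lies in the finite set in which each $Q_i(b)$ is $b$ times an integer in $[-W,M]$. In particular, $Q_i(0)=0$ and $Z_i\ge1$. If all firms produce $0,1,\dots,K$ in turn, the resulting state does not depend on the initial one. The process therefore has a unique stationary distribution $\mu$, which is symmetric in the firms and describes time averages.

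Below, $\Pr$ refers to one *period* of the stationary process, that is, a state $x$ together with a profile $q$. The next state is denoted by $x'$. All such probabilities are rational functions of $\varepsilon$. Each is therefore zero or asymptotic to a constant times an integer power of $\varepsilon$, and $\mu$ converges to a distribution $\mu_0$ as $\varepsilon\to0$. We write $f\gtrsim g$ if $\liminf_{\varepsilon\to0}f/g>0$. Implicit constants may depend on $n$. We often use *balance*: any set of states is entered and left with the same probability.

Let $V_i=\max_bQ_i(b)\ge0$, and note that $Z_i$ is of order $\varepsilon^{-V_i}$. An action with value $V_i$ is called *greedy*. A greedy action has probability at least $1/(K+1)$, and any other action has probability $O(\varepsilon)$. Let

$$c=E[1/Z_i]\le1,$$

which does not depend on $i$. Clearly $\mu(x)/Z_i(x)\le c$. Firm $i$ is called *critical* in $x$ if $\mu(x)/Z_i(x)\gtrsim c$, or equivalently $\mu(x)\gtrsim c\,\varepsilon^{-V_i(x)}$. Finally, let $J=\min(W,\max(n-M,0))$.

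**Property 1.** *(i) For all $i$, $b$, and $z$,*

$$\Pr(q_i=b,\pi_i=z)=\Pr(q_i=b,Q_i(b)=z)=\varepsilon^{-z}E\big[\mathbf 1\{Q_i(b)=z\}/Z_i\big]\le c\,\varepsilon^{-z}.$$

*(ii) If firm $i$ is critical in a state with $Q_i(b)=z$, then some profile with $q_i=b$ and $\pi_i=z$ has probability $\gtrsim c\,\varepsilon^{-z}$. In this profile, no firm earns less than $z$.*

*(iii) If $n\ge M/2$, a critical firm has $Q_i(1)\ge-J$ and $Q_i(b)\le0$ for all $b\ge2$.*

**Proof of Property 1.** The event $Q_i(b)=z$ is equally likely in $x$ and $x'$, and $Q_i(b)$ is unchanged if $q_i\ne b$. This gives the first equality in (i). The second follows from (1). Part (ii) follows by applying (i) first to firm $i$ and then to the other firms.

For (iii), consider the profile given by (ii). If $b\ge2$ and $z>0$, all firms produce at least two units. Then $X\ge M$, which contradicts $z>0$. If $b=1$ and $z<0$, no firm produces more than one unit, so $z\ge m(n)\ge-J$. □

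## Appendix B. Proof of Theorem 1

**Proof of Theorem 1.** If $K=1$, producing is always profitable and the result is immediate. Let $K\ge2$ and $h=M-n\ge1$. Note that $J=0$.

Call a period or an event *frequent* if its probability is $\gtrsim c$. By Property 1(i), a frequent period has $X\le M$ and involves no action with a negative Q-value. By (1), a firm that plays an action with Q-value zero in a frequent period is critical. We use four further properties, whose proofs follow the present one.

**Property 2.** *There is a set $\mathcal H$ of states such that (i) some state in $\mathcal H$ has a critical firm, (ii) no frequent period leaves $\mathcal H$, and (iii) in each state in $\mathcal H$, at most $n-h$ critical firms have $Q_i(2)<0$.*

Let $S(x)=\{(i,b):b\ge2,\ Q_i(b)>0\}$. By Property 1(iii), a firm that is critical in $x$ does not occur in $S(x)$. For a set $S$ of pairs, let

$$F_S=\{x\in\mathcal H:\ S(x)=S\text{ and }V_i>0\text{ for all }i\}.$$

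Call $S$ *admissible* if some state in $F_S$ has a critical firm or if entering $F_S$ is frequent. A *reset* is a period with $X=M$. A period *uses only* $S$ if $(i,q_i)\in S$ whenever $q_i\ge2$.

**Property 3.** *An admissible set exists. If $S$ is admissible and a frequent reset leads from $F_S$ to $x'$, then some subset of $S(x')$ is admissible.*

**Property 4.** *Every admissible $S$ satisfies at least one of the following.*

*(I) Some frequent reset from $F_S$ uses only $S$.*

*(II) There is a profile with $X<M$ and probability $\gtrsim c\,\varepsilon^{-m(X)}$ in which each firm $j$ occurring in $S$ has $(j,q_j)\in S$ and each other firm produces one unit. Moreover, for some firm $i$ not occurring in $S$, either $S\cup\{(i,2)\}$ is admissible or some frequent reset from $F_S$ uses only $S\cup\{(i,2)\}$.*

**Property 5.** *No firm occurs more than once in an admissible set.*

Let $\kappa(S)=n+\sum_{(i,b)\in S}(b-1)$. A period that uses only $S$ has $X\le\kappa(S)$, with equality only if every pair in $S$ is played. So (I) implies $\kappa(S)\ge M$. By Property 5, (II) implies $\kappa(S)<M$.

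Since $n<M$, the reset in (I) removes at least one pair from $S$. By Property 3, a minimal admissible set therefore cannot satisfy (I). Hence admissible sets with $\kappa(S)\le M$ exist. Choose one for which $\kappa(S)$ is largest.

If $\kappa(S)=M$, then (I) holds and the reset plays every pair in $S$. If $\kappa(S)<M$, then (II) holds, and $S\cup\{(i,2)\}$ is not admissible by the choice of $S$. So a frequent reset uses only this larger set. Since $\kappa(S)+1\le M$, it again plays every pair in $S$. In both cases $S(x')=\emptyset$, and Property 3 shows that $\emptyset$ is admissible.

Because $\kappa(\emptyset)<M$, the empty set satisfies (II). The profile $(1,\dots,1)$ thus has probability $\gtrsim c\,\varepsilon^{-h}$. In any other profile, some firm produces nothing, or all firms produce at least two units so that $X\ge M$, or some firm produces one unit while $X\ge n+1$. In each case some firm earns at most $h-1$. By Property 1(i), the profile has probability $O(c\,\varepsilon^{1-h})$. Hence the probability of $(1,\dots,1)$ tends to one. □

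**Proof of Property 2.** Some state has a critical firm, because $c$ is a finite sum of terms $\mu(x)/Z_i(x)$. If no critical firm ever has $Q_i(2)<0$, let $\mathcal H$ contain all states. Otherwise, let $-\ell$ be the largest negative value that $Q_i(2)$ takes for a critical firm. Put $H(x)=\#\{i:Q_i(2)>-\ell\}$ and $\mathcal H=\{H\ge h\}$. Then (iii) holds by the choice of $\ell$, and (ii) holds because $H$ falls only after a loss.

For (i), say that a firm *returns* if it produces two units while $Q_i(2)\le-\ell$. A period in which firm $i$ returns has probability at most $\mu(x)\varepsilon^\ell/Z_i$, and a period with two returns has probability at most $c\,\varepsilon^{2\ell}$. So in a period with probability $\gtrsim c\,\varepsilon^\ell$, at most one firm returns, and such a firm is critical.

By Property 1(ii), there is a period with probability $\gtrsim c\,\varepsilon^\ell$ in which $2m(X)=-\ell$ and no firm produces more than two units. Since $X>M$, at least $h+1$ firms produce two units. If one of them returns, it is critical and $H(x)\ge h$, as required.

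If none of them returns, then $s=H(x)\ge h+1$ and the period leaves $\{H\ge s\}$. By balance, some period with probability $\gtrsim c\,\varepsilon^\ell$ enters this set. Exactly one firm returns in that period, and it is critical in a state with $H=s-1\ge h$. □

**Proof of Property 3.** Consider a state $y\in\mathcal H$ with $\mu(y)\gtrsim c$ in which some $V_i$ is zero. Every firm with $V_i=0$ is critical, so it has $Q_i(1)=0$. Let these firms produce one unit, and let the others play greedily. This period is frequent and uses only $S(y)$.

If $X<M$, the period enters $F_{S(y)}$. If $X=M$, the next state $y'\in\mathcal H$ has $S(y')\subsetneq S(y)$. Then either $F_{S(y')}$ is entered or the argument can be repeated from $y'$. So some subset of $S(y)$ is admissible.

The state in Property 2(i) either lies in some $F_S$ or is of the kind just considered. This proves the first claim. For the second, either $x'$ is of the kind just considered or $x'\in F_{S(x')}$. In the latter case, either $S(x')=S$ or the reset enters $F_{S(x')}$. □

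**Proof of Property 4.** Suppose first that no state in $F_S$ has a critical firm. By balance, some frequent period leaves $F_S$. All actions played in it have positive Q-values, so it uses only $S$. If $X<M$, the next state would again lie in $F_S$. Hence $X=M$, and (I) holds.

Now suppose that firm $k$ is critical in some state in $F_S$. By Property 1(iii), $z=Q_k(1)$ is positive in that state. Leaving $F_S$ requires leaving $\mathcal H$, playing an action with a nonpositive Q-value, or earning a nonpositive profit. So $F_S$ is left, and hence entered, with probability $O(c)$. Applying the argument for Property 1(i) to the set $\{x\in F_S:Q_j(1)=z\}$ gives, for every firm $j$,

$$\Pr(x'\in F_S,\,q_j=1,\,\pi_j=z)=\varepsilon^{-z}E\big[\mathbf 1\{x\in F_S,\,Q_j(1)=z\}/Z_j\big]+O(c).\tag{B.1}$$

Taking $j=k$, we find a period with probability $\gtrsim c\,\varepsilon^{-z}$ that has $m(X)=z$ and leads to a state $y\in F_S$. By Property 1(i), no firm produces zero in this period. The period uses only $S$, because $z>0$ and $S(y)=S$. If firm $j$ produces one unit, (B.1) shows that it is critical in some state in $F_S$, so it does not occur in $S$. This proves the first part of (II).

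Since $X-n\le h-1$, at least $n-h+1$ firms produce one unit in this period. Each of them has $V_j(y)=z$ and is therefore critical in $y$. By Properties 1(iii) and 2(iii), one of them, say $i$, has $Q_i(2)=0$ in $y$.

In state $y$, let $i$ produce two units and let the others play greedily. This period is frequent and uses only $S\cup\{(i,2)\}$. It either is a reset or enters $F_{S\cup\{(i,2)\}}$. □

**Proof of Property 5.** Suppose that firm $j$ occurs at least twice in an admissible set, and let $S$ be a maximal admissible superset. By Property 4, some reset from $F_S$ is frequent.

Let $N(x)$ be the number of positive Q-values of firm $j$ if $j$ occurs at least twice in $S(x)$, and let $N(x)=0$ otherwise. This number rises only if $j$ plays an action with a nonpositive Q-value while it occurs in $S(x)$. Such a period is not frequent, because $j$ is then not critical. Since $N$ is bounded and $E[N(x')]=E[N(x)]$, a fall of $N$ is not frequent either.

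In the frequent reset, however, $j$ plays an action with a positive Q-value, and this value becomes zero. So $N$ falls, a contradiction. □

## Appendix C. Proof of Theorem 2

**Proof of Theorem 2.** Call $x$ *stable* if $\mu_0(x)>0$. The distribution $\mu_0$ is stationary for the *greedy process*, in which each firm chooses uniformly among its greedy actions. The stable states therefore form a union of recurrent classes of that process. We begin with three observations about a stable state.

(a) *Every greedy profile has $X\le M$, so at most $M$ firms are active.* This follows from Property 1(i), since every active firm has a positive greedy level.

(b) *Every idle firm has $Q_i(1)\ge-J$.* Such a firm has $V_i=0$ and is therefore critical.

(c) *If $M$ firms are active, then $Q_i(b)<0$ for all $i$ and all $b\ge2$.* Let all active firms play positive greedy levels. By (a), each produces one unit, so each has $Q_i(1)=0$ in the next state, which is stable. A nonnegative $Q_i(b)$ with $b\ge2$ would then give a greedy profile with $X>M$.

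If $n=M$, then $J=0$, and (b) shows that all firms are active. Thus $\lambda_M=1$.

For $n>M$, we need some notation. Let $A_j=\#\{i:Q_i(1)>-j\}$. Let $U$ be the number of firms that have $Q_i(1)\ge0$ or produce one unit in the current period. Let $B$ be the set of states in which $Q_i(b)\ge-J$ for some $i$ and some $b\ge2$. By Property 1(i) and balance, $B$ is left and entered with probability $O(\varepsilon^{J+1})$. For $2\le j\le J$, a *$j$-set* is a set of states in which membership depends only on $A_j,\dots,A_J$ and on membership in $B$. The next two properties are proven afterwards.

**Property 6.** *Let $n>M$. (i) For every $l\ge1$, $\Pr(U\ge M+l)=O(\varepsilon^l)$. (ii) There are constants $C(r)$, independent of $n$, such that every $j$-set $D$ on which $A_j\le r$ satisfies*

$$\limsup_{\varepsilon\to0}\varepsilon^{-j}\Pr(x\in D,\ U\ge M+j)\le C(r)\,\mu_0(D).$$

**Property 7.** *If $n>M$, no stable state lies in $B$.*

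*Part (i).* By (c) and Property 7, in a stable state all levels above one have negative Q-values. So $A_1$ is the number of active firms. In the greedy process, a firm produces one unit with probability one if $Q_i(1)>0$, with probability $1/2$ if $Q_i(1)=0$, and otherwise produces nothing.

If $A_1<M$, every producer makes a profit, so in a recurrent state all active firms produce. If $A_1=M$, a firm that starts producing continues until all $M$ firms produce. Their values $Q_i(1)$ then return to zero. This is the sequence that defines $G$.

*Part (ii).* Let $n>M$ and $1\le j\le J$. Call an event *negligible* if its probability is $o(\varepsilon^j)$. If $m(X)\le-j$, then either some firm produces at least two units and loses at least $2j$, or $U\ge X\ge M+j$. By Properties 1(i) and 6(i), apart from a negligible event,

$$m(X)\le-j\quad\Longrightarrow\quad q_i\le1\text{ for all }i\ \text{ and }\ X=U=M+j.\tag{C.1}$$

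A *$j$-trial* occurs when a firm with $Q_i(1)=-j$ produces one unit. Such a firm does so with probability at most $\varepsilon^j$ in any state, and with probability $(1+o(1))\varepsilon^j$ in a stable state. The following events are negligible: a $j'$-trial with $j'>j$, a change of $A_{j+1}$, a $j$-trial in a state that is not stable, and a $j$-trial accompanied by another firm's non-greedy action.

Let $a_j(R,s)=\mu_0(A_{j+1}=R,A_j=s)$, and consider the set $\{A_{j+1}=R,A_j=s\}$ with $1\le s\le\min(M,R)$. Apart from negligible events, leaving this set requires a $j$-trial. This is clear if $A_j$ rises. If $A_j$ falls, it follows from (C.1), because more than $s$ firms then produce one unit.

On the other hand, consider a $j$-trial in a stable state with $A_{j+1}=R$ and $A_j=s-1$, with the other firms playing greedily. It has $X\le s\le M$ and therefore enters the set. Balance gives

$$(R-s+1)\,a_j(R,s-1)\le(R-s)\,a_j(R,s).\tag{C.2}$$

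For $j=1$, equality holds. Indeed, apart from negligible events, (C.1) shows that a loss results in $A_1=0$. So every 1-trial leaves the set, and the set cannot be entered through a fall of $A_1$.

If $R\le M$, applying (C.2) with $s=R,R-1,\dots,1$ gives $a_j(R,s)=0$ for $s<R$. In a stable state, $A_{j+1}\le M$ therefore implies $A_j=A_{j+1}$. By (a), (b), and Property 7, a stable state also has $A_1\le M<n=A_{J+1}$. Hence exactly one $j$ satisfies $A_j\le M<A_{j+1}$, and $A_1=A_j$ for this $j$. It follows that

$$\lambda_s=\sum_{j=1}^J\sum_{R>M}a_j(R,s),\qquad s=0,\dots,M.$$

By (C.2), each term is nondecreasing in $s$. If $n=M+1$ or $W=1$, then $J=1$ and only $R=n$ contributes. Equality in (C.2) then shows that $(n-s)\lambda_s$ is constant.

*Part (iii).* Let $n\ge M+W$, so that $J=W$. Fix $s\ge0$ and $2\le j\le W$. A $j$-trial in a stable state, with the other firms playing greedily, has $X\le M+1$ and thus raises $A_j$. So $\{A_j\le s\}$ is left with probability at least $\varepsilon^j\sum_R(R-s)a_j(R,s)+o(\varepsilon^j)$.

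By (C.1), entering this set requires $A_j\le s+M+j$ and $U=M+j$, apart from a negligible event. Balance and Property 6(ii) give

$$\sum_R(R-s)\,a_j(R,s)\le C(s+M+j).$$

For every $t\ge1$, it follows that

$$\mu_0(A_j=s)\le\mu_0(A_{j+1}<s+t)+C(s+M+j)/t.$$

Since $A_{W+1}=n$, downward induction on $j$ shows that $A_2\to\infty$ in $\mu_0$-probability as $n\to\infty$. Given $A_2=R>M$, equality in (C.2) for $j=1$ shows that $A_1=k$ has probability proportional to $1/(R-k)$ on $\{0,\dots,M\}$. This distribution tends to the uniform one as $R\to\infty$. □

**Proof of Property 6.** We treat both parts together. For (i), let $D$ contain all states, and put $r=n$ and $\rho=n\varepsilon$. For (ii), put $\rho=r\varepsilon+n\varepsilon^j$. Take $\varepsilon$ so small that $\rho\le1/2$.

In every state in $D$, we have $A_1\le r$. Moreover, the probabilities with which the firms with $Q_i(1)<0$ produce one unit sum to at most $\rho$. The probability that at least $s$ of them do so is therefore at most $\rho^s$. Let $D_0=D$ and, for $l\ge1$, let $D_l=\{x\in D:A_1\ge M+l\}$. Then

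$$e_l:=\Pr(x\in D\setminus D_l,\ U\ge M+l)\le\sum_{k=0}^{l-1}\mu(D_k)\rho^{\,l-k},\tag{C.3}$$

and $\Pr(x\in D,\ U\ge M+l)\le\mu(D_l)+e_l$.

Consider a state in $D_l$ with $l\ge1$. With probability at least $(K+1)^{-r}/2$, every firm with $Q_i(1)\ge0$ plays a positive greedy level and no other firm produces one unit. Then $X>M$, so each of the former firms loses a nonnegative Q-value at a positive level. After $K$ such periods, $A_1$ would be zero. Hence $D_l$ is left within $K$ periods with probability at least $\delta=(2(K+1)^r)^{-K}$. The expected duration of a stay in $D_l$ is at most $K/\delta$, and so

$$\mu(D_l)\le(K/\delta)\Pr(x\notin D_l,\ x'\in D_l).\tag{C.4}$$

Entering $D_l$ requires $U\ge M+l$, so entries from $D$ have probability at most $e_l$. In case (i) there are no other entries, and (C.3) and (C.4) give the result by induction on $l$.

In case (ii), let $1\le l\le j$. An entry from outside $D$ requires one of three events.

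1. The set $B$ is entered or left. This has probability $O(\varepsilon^{J+1})$.
2. A firm that produces one unit earns at most $-j$. This firm is counted in $U$ but not in $A_1(x')$, so $U\ge M+l+1$. By (i), this has probability $O(\varepsilon^{l+1})$.
3. A firm with $Q_i(1)\le-j$ produces one unit, while the other firms contribute at least $M+l-1$ to $U$. By (i) and the conditional independence of choices, this has probability $O(\varepsilon^{j+l-1})$.

Since $2\le j\le J$, all three probabilities are $o(\varepsilon^l)$. Hence $\mu(D_l)\le(K/\delta)e_l+o(\varepsilon^l)$. Because $\rho/\varepsilon\to r$, induction on $l$ using (C.3) gives (ii), with a constant that depends only on $r$, $K$, and $W$. □

**Proof of Property 7.** Suppose that $B$ contains stable states. Let $\mathcal T$ consist of those among them for which $(A_J,\dots,A_2)$ is lexicographically largest (all of them if $J=1$). We may use (C.1), which relies only on Properties 1 and 6.

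We first show that, in a state in $\mathcal T$, every idle firm has $Q_i(1)=-1$. Otherwise, by (b), some idle firm has $Q_i(1)=-j$ with $2\le j\le J$. Let it produce one unit while the others play greedily. This period has probability $\gtrsim\varepsilon^j$, so it does not leave $B$. Since $X\le M+1$, it raises $A_j$ and leaves $A_{j+1},\dots,A_J$ unchanged. It thus enters the $j$-set $D$ of states in $B$ with the new values of $A_j,\dots,A_J$. By maximality, $\mu_0(D)=0$.

Leaving $D$ requires that $B$ is left, that a firm with $Q_i(1)\le-j$ produces one unit, or that $m(X)\le-j$. Jointly with $x\in D$, the first event has probability $O(\varepsilon^{J+1})$ and the second has probability at most $n\varepsilon^j\mu(D)$. The third has probability $o(\varepsilon^j)$ by (C.1) and Property 6(ii) with $r=n$. So $D$ is left with probability $o(\varepsilon^j)$, which contradicts balance.

Next, choose $x\in\mathcal T$ with the largest number $k$ of active firms, and suppose that $k<M$. Let an idle firm produce one unit while the others play greedily. Then follow greedy profiles until a recurrent class of the greedy process is reached. Each of these finitely many periods has probability $\gtrsim\varepsilon$, so no firm loses two or more in any of them. A loss would therefore require at least $M+1$ firms to produce one unit. Since at most $k+1\le M$ firms produce, no loss occurs.

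The final state thus lies in $B$, has the same values of $A_2,\dots,A_J$ as $x$, and has $k+1$ active firms. Its class either contains $x$ or is entered with probability $\gtrsim\varepsilon$. From within, the class is left with conditional probability $O(\varepsilon)$. In both cases it has positive $\mu_0$-probability, so the final state lies in $\mathcal T$. This contradicts the choice of $x$. Hence $k=M$.

By (c), producing one unit is greedy for all active firms in $x$. Playing this profile leads to a state $y\in\mathcal T$ in which every $V_i$ is zero, $M$ firms have $Q_i(1)=0$, and $n-M$ firms have $Q_i(1)=-1$. Since $y\in B$, some firm $i$ has $Q_i(b)\ge-J$ with $b\ge2$.

In state $y$, let firm $i$ produce $b$. Let all other active firms produce one unit, together with $J-1$ idle firms other than $i$, which is possible because $J\le n-M$. Let the remaining firms produce nothing. This period has probability $\gtrsim\varepsilon^{2J-1}$. However, $X\ge M+J$ and $J\le W$, so firm $i$ loses at least $2J$. This contradicts Property 1(i). □
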